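\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Leak}{\mathit{Leak}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Identifiability from a single curve]{Generic identifiability of strongly connected Michaelis--Menten compartmental models from a single output curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
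Clemens \emph{et al.}\ asked which parameters of a compartmental model are globally identifiable, which are only locally identifiable, and which are unidentifiable. They studied these questions for linear models on star graphs. We study them for models with Michaelis--Menten flows on any strongly connected graph with at least three compartments (or two compartments and a leak). The data are the noiseless time course of one compartment in one experiment, started away from equilibrium. When every flow is of Michaelis--Menten type, we prove that, for almost all positive parameters, this curve determines the graph, the leaks, all parameters, and the initial state, up to relabeling. Uniqueness holds among all strongly connected systems that have no more compartments and satisfy an explicit nondegeneracy condition. Hence no parameter is unidentifiable, and a parameter is generically globally identifiable exactly when every automorphism of the model fixes its flow. When some flows are linear and at least one is of Michaelis--Menten type, the same uniqueness holds up to an affine change of coordinates that matches the nonlinear flows. The proofs rest on the absence of invariant algebraic hypersurfaces and on the branch points of solutions in complex time.
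\end{abstract}

\maketitle

\section{Introduction}

Compartmental models describe how a drug, tracer, or nutrient moves among finitely many pools. Flows that are mediated by enzymes or transporters saturate, and they are usually given Michaelis--Menten rate laws. The remaining flows are usually taken to be linear. In a typical experiment, one dose is given and one compartment is sampled. \emph{Structural identifiability} concerns what this experiment would reveal in the absence of noise.

Our starting point is the work of Clemens, Martinez, Shiu, Thompson, and Warren~\cite{CMSTW}. Building on the classification of identifiable linear tree models in~\cite{BGMSS}, they posed two questions about such models. Both questions make sense for every compartmental model.
\begin{enumerate}[label=({\bf Q\arabic*})]
\item Which parameters do the data determine uniquely, and which only up to a finite set?
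\item Which parameters are not determined even up to a finite set?
\end{enumerate}
They answered ({\bf Q1}), and conjectured an answer to ({\bf Q2}), for linear mammillary (star-shaped) models with one input, one output, and no leaks. They also formulated an obstruction that applies to all graphs: a parameter that is moved by an automorphism of the model is not globally identifiable. For linear models, symmetry is not the only obstruction. Their model $\mathcal M_n(1,2)$ has a parameter that every automorphism fixes but that is only locally identifiable, and $\mathcal M_n(2,3)$ has unidentifiable parameters. The origins of local-but-not-global identifiability are examined empirically in~\cite{sling}, and the survey~\cite[Question~5.3]{MS} asks for classes of linear models in which it can be predicted.

We show that saturation removes every obstruction other than symmetry, even when the data consist of a single curve. Our results concern strongly connected models with at least three compartments (or two and a leak) and generic positive parameters.
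\begin{itemize}
\item If all flows are saturable, then one curve determines the whole system, including its graph (Theorem~\ref{thm:main}(2)). The comparison is with all nondegenerate systems having no more compartments. If there are leaks and all of them are saturable, then one saturable outflow per compartment suffices.
\item For these models, ({\bf Q1}) and ({\bf Q2}) have a complete answer. The number of values of a parameter that fit the data is the size of the orbit of its flow under the automorphism group (Theorem~\ref{thm:orbit}).
\item If at least one flow is saturable, then, within the same comparison class, the curve determines the system up to an affine change of coordinates (Theorem~\ref{thm:main}(1)). For models with a leak, each saturable flow acts as an extra input and an extra output of a linear model (Proposition~\ref{prop:ports}).
\item In each of the five mammillary families of~\cite{CMSTW}, making the edge $2\to1$ saturable leaves symmetry as the only ambiguity (Proposition~\ref{prop:mam}).
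\end{itemize}

Identifiability of Michaelis--Menten models has been studied at least since Godfrey and Fitch~\cite{GF}. Vajda, Godfrey, and Rabitz~\cite{VGR} reduced the problem, for controllable and observable systems, to finding a possibly nonlinear change of state coordinates. They observed that this change was linear in all of their examples. See~\cite{CGCE} for a refinement of their method and~\cite{ECCG} for a version without inputs. These methods are applied to one model at a time. To our knowledge, there is no earlier single-curve theorem for arbitrary strongly connected graphs.

General uniqueness theorems are known when the inputs can be varied freely. They cover systems with one nonlinear element~\cite{BC}, neural networks~\cite{AS,Fef}, and nonlinear networks with a known graph that are acyclic or fully excited~\cite{AVHM,VH1,VH2}. In our setting there is no input to vary.

Our proof regards the state of a competing system as a multivalued algebraic function of the true state. Such a function can branch or blow up along a hypersurface that is invariant under the dynamics, or along one that solutions cross. We show that generic systems have no invariant hypersurfaces. This step is in the tradition of Jouanolou's theorem~\cite{CP,Jou,MNS}, which does not apply directly to our sparse vector fields. We handle the other hypersurfaces by matching the branch points of the output in complex time. The idea of reading a network from complex singularities appears in Fefferman's work~\cite{Fef}, and the leading-order balances that we use are familiar from Painlev\'e analysis. Because affine space is simply connected, the function is then a polynomial map, and we show that it is affine.

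Section~\ref{sec:background} introduces the models and the notions of identifiability. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:discussion} discusses their limits.

\section{Background}\label{sec:background}

We define the models (Section~\ref{sec:models}), the two conditions that we place on parameters (Sections~\ref{sec:generic} and~\ref{sec:nondeg}), and identifiability (Section~\ref{sec:ident}).

\subsection{Saturable compartmental models}\label{sec:models}

\begin{definition}\label{def:model}
A {\bf model} $(G,o,\Leak,\Sat)$ consists of a strongly connected directed graph $G$ on $\{1,\dots,n\}$ without loops or multiple edges, an {\bf output} compartment $o$, a set $\Leak$ of compartments, and a set $\Sat$ of {\bf saturable} flows. The {\bf flows} are the edges of $G$ and the leaks $j\to0$, for $j\in\Leak$. Flows outside $\Sat$ are {\bf linear}. The model is {\bf open} if $\Leak\neq\varnothing$, and {\bf closed} otherwise.

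A {\bf system} is a model together with positive parameters $k_e$ (for every flow $e$) and $K_e$ (for $e\in\Sat$), and an initial state $x(0)\in\R^n_{\ge0}$.
\end{definition}

Let $\eps_1,\dots,\eps_n$ be the standard basis, and put $\eps_0:=0$. The {\bf donor} of a flow $e=(j\to h)$ is $j$. We write $x_e:=x_j$ and $b_e:=\eps_h-\eps_j$, and sometimes $k_{hj}:=k_e$. The dynamics are
\begin{equation}\label{eq:ode}
x'=f(x):=\sum_e r_e(x_e)\,b_e,\qquad
r_e(z):=\begin{cases}k_ez& e\notin\Sat,\\[2pt] \dfrac{k_eK_ez}{K_e+z}& e\in\Sat.\end{cases}
\end{equation}
Thus $K_e$ is the Michaelis constant and $V_e:=k_eK_e$ is the maximal rate. The {\bf output curve} is $y(t):=x_o(t)$. The {\bf compartmental matrix} $A$ is defined by $Ax=\sum_ek_ex_eb_e$. Let $L$ be defined by the same sum, taken over the linear flows only. Then
\begin{equation}\label{eq:polar}
f(x)=c+Lx-\sum_{e\in\Sat}\frac{a_e}{p_e}\,b_e,
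\qquad p_e:=x_e+K_e,\quad a_e:=k_eK_e^2,\quad c:=\sum_{e\in\Sat}V_eb_e .
\end{equation}

Let $X_0$ be the complex span of the $b_e$, and let $d:=\dim X_0$. For an open model, $X_0=\CC^n$ and $d=n$. For a closed model, $X_0=\{\sum_jx_j=0\}$ and $d=n-1$. The trajectory lies in the {\bf state space} $X:=x(0)+X_0$. When $d\geq2$, no coordinate is an affine function of another coordinate on $X$. We write $\delta$ for differentiation along $f$, and put
\[
H_e:=\{x\in X\mid p_e=0\},\qquad \Pi:=\prod_{e\in\Sat}p_e .
\]

\begin{example}\label{ex:two}
The usual two-compartment model with saturable elimination is
\[
x_1'=-k_{21}x_1+k_{12}x_2-r(x_1),\qquad x_2'=k_{21}x_1-k_{12}x_2,\qquad y=x_1 .
\]
In terms of $w:=(k_{12}/k_{21})x_2-x_1$, these equations become
\[
x_1'=k_{21}w-r(x_1),\qquad w'=r(x_1)-(k_{21}+k_{12})w .
\]
If $w(0)\geq0$, this is a second system with the same output curve. Its saturable flow is the edge $1\to2$, and it has a linear leak. So the graph and leaks need not be determined when few flows saturate. Here the two systems differ by a linear change of coordinates.
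\end{example}

\subsection{Equilibria and generic systems}\label{sec:generic}

The following lemma is standard (cf.~\cite{JS}).

\begin{lemma}\label{lem:converge}
The solution $x(t)$ converges, as $t\to\infty$, to the unique nonnegative equilibrium $x^*$ in $X$. For an open model, $x^*=0$. For a closed model with $x(0)\neq0$, all coordinates of $x^*$ are positive. The eigenvalues of $Df(x^*)$ on $X_0$ have negative real parts.
\end{lemma}

\begin{proof}
The nonnegative orthant is forward invariant, and $\sum_jx_j$ does not increase. In the open case, put $x^*=0$. In the closed case, Brouwer's theorem gives a nonnegative equilibrium $x^*\in X$. If one of its coordinates vanishes, then so do those of the in-neighbors of that compartment, and hence all of them.

The difference $\xi=x-x^*$ solves a linear compartmental system with the same flows. Its rates are difference quotients of the $r_e$, which lie between two positive constants. So, for some $\epsilon>0$, all entries of its transition matrices over unit time intervals are at least $\epsilon$. The column sums are at most $1-\epsilon$ in the open case. In the closed case they equal $1$, and $\sum_j\xi_j=0$. In both cases $\|\xi\|_1$ decays exponentially. The same estimate applies to $\xi'=Df(x^*)\xi$ on $X_0$.
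\end{proof}

Put $k_e^*:=r_e'(x_e^*)$ and $K_e^*:=K_e+x_e^*$. Then $r_e(x_e^*+z)-r_e(x_e^*)$ is the rate law with parameters $k_e^*$ and $K_e^*$. Translation by $x^*$ therefore turns $f|_X$ into the vector field on $X_0$ of the same model with parameters $(k^*,K^*)$. We call this the {\bf centered} system.

\begin{definition}\label{def:generic}
A system is {\bf generic} if the numbers $k_e^*$ (for all $e$) and $K_e^*$ (for $e\in\Sat$) are algebraically independent over $\Q$.
\end{definition}

\begin{remark}[Almost every system is generic]\label{rem:ae}
For an open model, $(k^*,K^*)=(k,K)$. So almost every parameter vector is generic, whatever the initial state. For a closed model, the same is true for each fixed total mass $\sum_jx_j(0)>0$. Indeed, put $\kappa_e=1/K_e$. Then
\[
k_e^*=\frac{k_e}{(1+\kappa_ex_e^*)^2},\qquad \kappa_e^*=\frac{\kappa_e}{1+\kappa_ex_e^*}\qquad(e\in\Sat).
\]
By the implicit function theorem, $(k,\kappa)\mapsto(k^*,\kappa^*)$ is analytic for $k>0$ and $\kappa\ge0$. Its Jacobian determinant is $1$ at $\kappa=0$. Hence each of the countably many possible algebraic relations holds only on a set of measure zero.
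\end{remark}

\subsection{Nondegenerate systems}\label{sec:nondeg}

Competing systems need only satisfy a much weaker condition. Let $\ell(v)$ be the length of a shortest directed path from $v$ to $o$. Let
\[
W_v(x):=\sum_{\text{shortest paths from $v$ to $o$}}\ \ \prod_{e\text{ on the path}}r_e'(x_e),
\]
so that $W_o=1$. These functions do not involve $x_o$, and they are positive at all real points where they are defined.

\begin{definition}\label{def:nondeg}
A system is {\bf nondegenerate} if
\begin{enumerate}[label=(N\arabic*)]
\item saturable flows with the same donor have distinct constants $K_e$; and
\item for every saturable edge $e=(j\to h)$ with $\ell(j)=\ell(h)$, the function $W_h-W_j$ is not identically zero on the hyperplane $x_j=-K_e$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:nondeg}
Condition (N2) is vacuous if $G$ is a bidirected tree, or if only leaks are saturable. It also holds whenever all edges are saturable, because then $W_h$ depends on $x_h$ and $W_j$ does not. In general, $W_h$ involves the rate constants of edges leaving $h$, and $W_j$ does not. Evaluating at $x_v=0$ for $v\neq j$ shows that the degenerate parameter vectors lie in a proper algebraic subset. Evaluating at $x_v=x_v^*$ for $v\neq j$ shows that generic systems are nondegenerate.
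\end{remark}

\subsection{Identifiability of parameters}\label{sec:ident}

Fix a model, an {\bf input} compartment $i$, and a dose $D>0$, and take $x(0)=D\eps_i$. For a linear model, the resulting curve is a multiple of the impulse response, so it determines the transfer function. The next definition adapts the one in~\cite{CMSTW} to this experiment and to positive parameters.

\begin{definition}\label{def:ident}
For a parameter vector $\theta$, consider the set of values that a given parameter takes on the positive parameter vectors with the same output curve as $\theta$. The parameter is {\bf generically globally identifiable} if this set has one element for almost every $\theta$. It is {\bf generically locally identifiable} if the set is finite for almost every $\theta$, and {\bf unidentifiable} otherwise. As in~\cite{CMSTW,sling}, it is {\bf SLING} if it is generically locally but not generically globally identifiable.
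\end{definition}

An {\bf automorphism} of the model is an automorphism of $G$ that fixes $i$ and $o$ and preserves $\Leak$ and $\Sat$. Automorphisms permute the parameters without changing the output curve.

\section{Results}\label{sec:results}

We compare two systems, and mark the objects attached to the second with tildes. The two systems may have different graphs, leaks, saturable flows, and initial states.

\begin{theorem}[Main result]\label{thm:main}
Consider a generic system with $d\geq2$ and at least one saturable flow, for which $x(0)$ is not an equilibrium. Suppose that a nondegenerate system with $\wt n\le n$ compartments has the same output curve on some time interval.
\begin{enumerate}
\item We have $\wt n=n$, and the two models are both open or both closed. There is an invertible real affine map $\varphi\colon X\to\wt X$, with linear part $T$, such that $\wt x(t)=\varphi(x(t))$ and $\wt f\circ\varphi=Tf$. Moreover, there are a bijection $e\mapsto\wt e$ between the saturable flows of the two models and nonzero real numbers $\alpha_e$ such that
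\begin{equation}\label{eq:match}
\wt p_{\wt e}\circ\varphi=\alpha_ep_e,\qquad Tb_e=\alpha_eb_{\wt e},\qquad \wt a_{\wt e}=\alpha_e^2a_e,\qquad TL=\wt LT\ \text{ on }X_0 .
\end{equation}
\item Assume in addition that the first model satisfies one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item every flow is saturable;
\item the model is open, every leak is saturable, and every compartment is the donor of a saturable flow.
\end{enumerate}
Then, after a relabeling of compartments, the two systems have the same graph, output, leaks, saturable flows, parameters, and initial state.
\end{enumerate}
\end{theorem}

\begin{theorem}[Answers to ({\bf Q1}) and ({\bf Q2})]\label{thm:orbit}
Consider a model with $d\geq2$ that satisfies (a) or (b), with any input compartment and any dose. For almost every parameter vector $\theta$, the positive parameter vectors with the same output curve as $\theta$ are exactly its images under automorphisms. In particular, no parameter is unidentifiable. The parameters of a flow are generically globally identifiable if every automorphism fixes that flow, and they are SLING otherwise.
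\end{theorem}

\begin{remark}
The bound $\wt n\le n$ cannot be dropped from Theorem~\ref{thm:main}(1). For instance, compartment $2$ of the first system in Example~\ref{ex:two} can be split into two identical halves. However, the bound is unnecessary if the second system is also generic and has a saturable flow, since the roles of the two systems can then be exchanged.
\end{remark}

We prove Theorem~\ref{thm:main}(1) in Sections~\ref{sec:prelim}--\ref{sec:affine}. The remaining statements, and two further applications, are derived from it in Sections~\ref{sec:full}--\ref{sec:mam}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\chi(\lambda,k)$ be the characteristic polynomial of $A$ on $X_0$. Since $A$ maps $\CC^n$ into $X_0$, we have $\det(\lambda I-A)=\lambda^{n-d}\chi$.

\begin{lemma}[Eigenvalues of compartmental matrices]\label{lem:spectrum}
Let $d\geq2$, and let the $k_e$ be algebraically independent over $\Q$. Then the roots $\lambda_1,\dots,\lambda_d$ of $\chi$ are algebraically independent over $\Q$, and the Galois group of $\chi$ over $\Q(k)$ is the symmetric group $S_d$.
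\end{lemma}

\begin{proof}
Choose a set $\mathcal T$ of $d$ flows that form a spanning tree directed toward $0$ (open case) or toward compartment $1$ (closed case). Let $U$ be the subspace on which $k_e=0$ for all $e\notin\mathcal T$. On $U$, the matrix $A$ is triangular after reordering, and $\chi=\prod_{e\in\mathcal T}(\lambda+k_e)$. So the coefficients of $\chi$ are algebraically independent polynomials. This proves the first claim.

Next, we show that $P(k):=\chi(1,k)=\det(I-A)$ is irreducible over $\CC$. It has constant term $1$. For each $j$, it has total degree $1$ in the variables of the flows with donor $j$. Suppose that $P=P_1P_2$, where the factors are nonconstant and have constant term $1$. Then the compartments split into two nonempty classes, according to which factor contains their variables. Choose a directed cycle that meets both classes, and set all variables off the cycle to zero. Then $P$ becomes $\prod(1+k_e)-\prod k_e$, with both products taken over the cycle. Setting the variables of one class to zero shows that the other factor is the product of $1+k_e$ over its own class. Thus $P_1P_2=\prod(1+k_e)$, which is a contradiction.

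The hypersurface $P=0$ is nonsingular in codimension one. (A stronger statement about such polynomials is proved in~\cite{BMW}.) To see this, write $P=Q_0+k_eQ_1$, where $Q_0$ and $Q_1$ are coprime and do not involve $k_e$. The singular locus lies in $\{Q_0=Q_1=0\}$. This set is empty or has codimension two in the ambient space, and its components are invariant under translation of $k_e$. A component of the singular locus with ambient codimension two would therefore be invariant under translation of every $k_e$, which is impossible. By homogeneity, $\{\chi=0,\ \lambda\neq0\}$ is also nonsingular in codimension one.

Let $U^\circ\subset U$ be the connected set on which the $k_e$, for $e\in\mathcal T$, are distinct and nonzero. On $U^\circ$, the roots of $\chi$ are labeled by $\mathcal T$. Take a point $k^0\in U$ at which these coordinates are nonzero and exactly two of them, $k_e$ and $k_{e'}$, coincide. Near $(-k_e^0,k^0)$, the hypersurface $\chi=0$ is given by $(\lambda-\gamma(k))^2=\Delta(k)$, with $\gamma$ and $\Delta$ holomorphic and $\Delta(k^0)=0$. By the previous paragraph, $\Delta$ has simple zeros arbitrarily close to $k^0$. A small loop around such a zero exchanges the roots labeled $e$ and $e'$, and fixes the others. So the monodromy group contains every transposition. It is a subgroup of the Galois group.
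\end{proof}

In particular, $\chi$ is irreducible, so $X_0$ has no proper nonzero $A$-invariant subspace defined over $\Q(k)$. Apply this to the centered form of a generic system. The linear forms $v\mapsto (Df(x^*)^mv)_o$, for $0\le m<d$, are then independent on $X_0$. They are the differentials at $x^*$ of the functions $\delta^mx_o$. Hence
\begin{equation}\label{eq:observable}
x_o,\ \delta x_o,\ \dots,\ \delta^{d-1}x_o\quad\text{are algebraically independent on }X .
\end{equation}

\subsection{Invariant subvarieties}\label{sec:invariant}

In this subsection, the system is generic, $d\geq2$, and $\Sat\neq\varnothing$. We work with the centered system and omit the stars. So the state space is $X_0$, the equilibrium is $0$, and the entries of $(k,K)$ are algebraically independent. An algebraic subvariety is {\bf invariant} if its ideal is stable under the polynomial vector field $\Pi\delta$.

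Poincar\'e's theorem~\cite[\S5]{IY} says that a holomorphic vector field can be linearized near an equilibrium if its eigenvalues lie in the open left half-plane and are linearly independent over $\Q$. By Lemmas~\ref{lem:converge} and~\ref{lem:spectrum}, there are therefore holomorphic coordinates $\zeta_1,\dots,\zeta_d$ at $0$ with $\delta\zeta_m=\lambda_m\zeta_m$. Distinct monomials in $\zeta$ have distinct eigenvalues under $\delta$. We call the coordinate axes the {\bf eigencurves}.

\begin{lemma}\label{lem:eigencurve}
No eigencurve is contained in an algebraic curve.
\end{lemma}

\begin{proof}
Use $\kappa_e=1/K_e$ in place of $K_e$, so that $r_e(z)=k_ez/(1+\kappa_ez)$, and allow parameters to vanish. Let $\lambda$ be a simple eigenvalue of $A$ on $X_0$ such that none of $2\lambda,3\lambda,\dots$ is an eigenvalue. Let $u$ be a coordinate that is nonzero on its eigenvector. There is a unique formal series $\Gamma(w)=\sum_{m\geq1}\Gamma_mw^m$ in $X_0$ with
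\[
\lambda w\,\Gamma'(w)=f(\Gamma(w)),\qquad u(\Gamma_1)=1 .
\]
Indeed, $\Gamma_1$ is the normalized eigenvector, and $(m\lambda I-A)\Gamma_m$ is a polynomial in $k$, $\kappa$, and the earlier coefficients. For generic parameters, $\Gamma$ parametrizes an eigencurve. The $\Gamma_m$ are rational functions over $\Q$ on the irreducible hypersurface $\{(\lambda,k,\kappa)\mid\chi=0\}$, and they are regular at every point of the kind just described.

Let $v$ be another coordinate. The series $u(\Gamma)$ and $v(\Gamma)$ are algebraically independent exactly when, for each $N$, their monomials of degree at most $N$ are linearly independent. This means that a certain minor of their coefficients is nonzero. If such a minor is nonzero at one point of the hypersurface, then it is nonzero at every point with algebraically independent $(k,\kappa)$, for every root $\lambda$. So it suffices to find one point at which $v$ is a transcendental function of $u$ along $\Gamma$. Choose a saturable flow $e=(j\to h)$, and put $u=x_j$.

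\emph{Case 1: another flow $e'$ has donor $j$.} Put $k_e=\kappa_e=k_{e'}=1$, and set all other parameters to zero. The only nonzero eigenvalue is $\lambda=-2$, and $u'=-u/(1+u)-u$. At least one of $e$ and $e'$ is an edge. Let $v$ be the coordinate of its head. Then $dv/du$ equals $-1/(2+u)$ or $-(1+u)/(2+u)$. Both have a nonzero residue, so $v$ is transcendental.

\emph{Case 2: $e$ is the only flow with donor $j$.} Then $e$ is an edge. Some flow $e'\neq(h\to j)$ has donor $h$, since otherwise the model would be closed with two compartments. Put $k_e=2$ and $\kappa_e=k_{e'}=1$, and set all other parameters to zero. The nonzero eigenvalues are $\lambda=-2$ and $-1$. With $v=x_h$, we have $u'=-2u/(1+u)$ and $v'=2u/(1+u)-v$. So, along $\Gamma$,
\[
2u\,\frac{dv}{du}=(1+u)v-2u .
\]
The power series solution $\sum_{m\geq1}v_mu^m$ has $v_1=-2$ and $v_m=v_{m-1}/(2m-1)$. It is entire and is not a polynomial, so it is transcendental.
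\end{proof}

\begin{proposition}\label{prop:dense}
The only irreducible invariant subvarieties that contain the equilibrium are the equilibrium itself and the whole state space. Consequently, every nonconstant nonnegative trajectory of the original system in $X$ is Zariski dense in $X$.
\end{proposition}

\begin{proof}
Suppose that $Y\ni0$ is irreducible and invariant, of dimension $m$ with $0<m<d$. Its ideal generates a $\delta$-stable ideal $I$ in the ring $\CC\{\zeta\}$ of convergent series. Modulo any power of the maximal ideal, $\delta$ is diagonal with distinct eigenvalues, so the image of $I$ is spanned by monomials. By Krull's intersection theorem, $I$ contains every monomial that occurs in one of its elements. Hence, near $0$, the variety $Y$ is a union of $m$-dimensional coordinate subspaces.

By Lemma~\ref{lem:spectrum}, each permutation of $\lambda_1,\dots,\lambda_d$ is induced by a field automorphism of $\CC$ that fixes $\Q(k,K)$. Applied to coefficients, this automorphism commutes with $\delta$. So it takes $Y$ to an invariant variety. It also permutes the formal series $\zeta_1,\dots,\zeta_d$ accordingly, up to scalars, because each is determined up to a scalar by its eigenvalue. Taking a union over all permutations, we obtain an algebraic set that coincides near $0$ with the union of \emph{all} $m$-dimensional coordinate subspaces.

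Since $m<d$, the singular locus of this set coincides near $0$ with the union of all $(m-1)$-dimensional coordinate subspaces. Passing to the singular locus $m-1$ times gives an algebraic set that coincides near $0$ with the union of the eigencurves. This contradicts Lemma~\ref{lem:eigencurve}.

Finally, the Zariski closure of a trajectory is irreducible and invariant. It contains the equilibrium by Lemma~\ref{lem:converge}.
\end{proof}

We must also exclude invariant hypersurfaces that miss the equilibrium.

\begin{proposition}\label{prop:nohyp}
There is no invariant hypersurface.
\end{proposition}

\begin{proof}
We first make the constant term of $f$ a free parameter. Fix rational linear coordinates on $X_0$. Choose $z\in X_0$ whose $d$ coordinates are algebraically independent over $\Q(k,K)$, and replace $f(x)$ by $f(x-z)$. The equilibrium is now $z$. The vector field still has the form~\eqref{eq:polar}, where now
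\[
p_e=x_e+q_e,\qquad q_e=K_e-z_e,\qquad c=\sum_{e\in\Sat}\frac{a_e}{z_e+q_e}\,b_e-Lz .
\]
With $a$, $q$, and $L$ held fixed, the derivative of $c$ with respect to $z$ is $-A$, which is invertible on $X_0$. So the entries of $\eta:=(c,\,(k_e)_{e\notin\Sat},\,a,\,q)$ are algebraically independent, and we treat them as indeterminates. Writing $\partial_c$ and $\partial_e$ for differentiation in $x$ along $c$ and $b_e$, we have
\[
\delta=\partial_c+\sum_{e\notin\Sat}k_ex_e\,\partial_e-\sum_{e\in\Sat}\frac{a_e}{p_e}\,\partial_e .
\]

Suppose that a nonconstant polynomial $P(x)$ divides $\Pi\delta P$. In a fixed degree, the existence of such a $P$ is expressed by polynomial equations and inequations over $\Q(\eta)$. So we may take its coefficients to be algebraic over $\Q(\eta)$. The divisibility property passes to conjugates, products, and factors. Hence we may take $P\in\Q[\eta,x]$ to be irreducible and nonconstant in $x$. By Gauss's lemma,
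\[
\delta P=\Lambda P\qquad\text{with}\qquad\Pi\Lambda\in\Q[\eta,x].
\]

The operator $\delta$ is homogeneous of degree one in $(c,(k_e)_{e\notin\Sat},a)$. Comparing terms of highest and of lowest degree shows that $\Lambda$ is too. So we can write
\[
\Lambda=\Lambda_c+\sum_{e\notin\Sat}k_e\Lambda_e+\sum_{e\in\Sat}a_e\Lambda_e,
\]
where $\Lambda_c$ is linear in $c$. Let $Q$ be the part of $P$ of highest degree in $c$, in one $k_e$, or in one $a_e$. Then, respectively,
\[
\Lambda_c=\frac{\partial_cQ}{Q},\qquad \Lambda_e=x_e\frac{\partial_eQ}{Q},\qquad \Lambda_e=-\frac1{p_e}\,\frac{\partial_eQ}{Q}.
\]
An irreducible factor of $Q$ is either killed by the derivative in question or gives a pole of the logarithmic derivative. The functions $\Lambda_c$ and $\Lambda_e$ have at most simple poles along the $p_{e'}$, and no other poles. Therefore there are integers $m_e$ and $n_{ee'}$, with $n_{ee}=0$, such that
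\begin{align*}
\Lambda_c&=\sum_{e'\in\Sat}m_{e'}\frac{\partial_cp_{e'}}{p_{e'}},\\
\Lambda_e&=-m_e+x_e\sum_{e'\in\Sat}n_{ee'}\frac{\partial_ep_{e'}}{p_{e'}}\qquad(e\notin\Sat),\\
\Lambda_e&=-\frac1{p_e}\sum_{e'\in\Sat}n_{ee'}\frac{\partial_ep_{e'}}{p_{e'}}\qquad(e\in\Sat).
\end{align*}
Here $\partial_ep_{e'}\in\{0,\pm1\}$ and $\partial_ep_e=-1$.

By Proposition~\ref{prop:dense}, $P(z)\neq0$. Since $f(z)=0$, it follows that $\Lambda(z)=0$. We have $p_e(z)=K_e$ and $c=\sum_{e\in\Sat}k_eK_eb_e-\sum_{e\notin\Sat}k_ez_eb_e$. Thus
\begin{multline*}
0=\Lambda(z)=\sum_{e,e'\in\Sat}(m_{e'}-n_{ee'})(\partial_ep_{e'})\frac{k_eK_e}{K_{e'}}
-\sum_{e\notin\Sat}m_ek_e\\
-\sum_{e\notin\Sat}\ \sum_{e'\in\Sat}(m_{e'}-n_{ee'})(\partial_ep_{e'})\frac{k_ez_e}{K_{e'}} .
\end{multline*}
The numbers $k_e$, $k_eK_e/K_{e'}$ (for $e\neq e'$), and $k_ez_e/K_{e'}$ are linearly independent over $\Q$. The coefficient of $k_e$ is $-m_e$ for every flow $e$. So all $m_e$ vanish, and then so do all products $n_{ee'}\,\partial_ep_{e'}$. Hence $\Lambda=0$. But then $\{P=P(z)\}$ is an invariant hypersurface through the equilibrium, contrary to Proposition~\ref{prop:dense}.
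\end{proof}

\subsection{Singularities in complex time}\label{sec:sing}

In this subsection, the system is nondegenerate and $d\geq2$, but we do not assume that it is generic. The hyperplanes $H_e$ are then distinct. ``General'' means outside a proper analytic subset. The first lemma says that a solution that meets $H_e$ has a square-root branch point, and that this branch point shows up in the output.

\begin{lemma}\label{lem:visible}
Near a general point of $H_e$, there are holomorphic coordinates $(\rho,s)\in\CC\times\CC^{d-1}$ in which $H_e=\{\rho=0\}$, $\delta(\rho^2)=1$, and $\delta s=0$. In these coordinates, $x_o$ is not an even function of $\rho$.
\end{lemma}

\begin{proof}
The vector field $p_e\delta$ is holomorphic near the point, and $p_e\delta p_e=a_e\neq0$ on $H_e$. So there are coordinates $(w,s)$ with $H_e=\{w=0\}$ and $p_e\delta=\partial_w$. Since $p_e=a_ew+O(w^2)$, the equation $\rho^2=\int_0^wp_e\,dw$ defines the required coordinate.

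We have $\partial_\rho x=2\rho f(x)$, which equals $\pm\sqrt{2a_e}\,b_e$ at $\rho=0$. Put $\xi:=x(\rho,s)-x(-\rho,s)$, so that $\xi=\pm2\sqrt{2a_e}\,\rho\,b_e+O(\rho^3)$. Write $e=(j\to h)$. If $v$ is not an end of $e$, then all rate laws in the $v$-th equation are holomorphic near the point, and
\[
\partial_\rho\xi_v=2\rho\Big(\sum_{u\to v}\big(r'_{u\to v}(x_u(0,s))+O(\rho)\big)\,\xi_u+O(1)\,\xi_v\Big).
\]
By induction on $m$, we have $\xi_v=O(\rho^{2m+1})$ whenever the directed distance from the ends of $e$ to $v$ is at least $m$. If this distance equals $m\geq1$, then the coefficient $\gamma_v$ of $\rho^{2m+1}$ satisfies
\[
(2m+1)\gamma_v=2\sum r'_{u\to v}(x_u(0,s))\,\gamma_u ,
\]
where the sum is over the in-neighbors $u$ at distance $m-1$.

Thus $\gamma_o$ is a nonzero constant times the restriction to $H_e$ of one of three functions: $W_j$, if $e$ is a leak or $\ell(j)<\ell(h)$; $W_h$, if $\ell(h)<\ell(j)$; or $W_h-W_j$, if $\ell(j)=\ell(h)$. In each case, the paths involved avoid $e$. In the first two cases, the function is positive at general real points of $H_e$. In the third, it is nonzero by (N2). For closed models, note here that the function does not involve $x_o$, so the condition on $\sum_vx_v$ does not restrict its arguments.
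\end{proof}

Solutions can also meet several hyperplanes at once, and they might escape to infinity. The next lemma shows that neither happens in a full-dimensional family of algebraic singularities. Its proof uses the positivity of the $a_e$.

\begin{lemma}\label{lem:puiseux}
Let $x(\tau,s)\in X$ be a convergent Laurent series in $\tau^{1/N}$, with finitely many negative powers, whose coefficients are holomorphic in $s$ on a ball in $\CC^{d-1}$. Assume that $\partial_\tau x=f(x)$, and that $\Xi:=\partial x/\partial(\tau,s)$ has determinant $J\not\equiv0$. Then one of the following holds near $\tau=0$, for general $s$.
\begin{itemize}
\item[(R)] The map $x$ is locally biholomorphic in $(\tau,s)$, and $x(0,s)$ lies on no $H_e$.
\item[(B)] The map $x$ is locally biholomorphic in $(\tau^{1/2},s)$, the point $x(0,s)$ lies on exactly one $H_e$, and $x_o$ is not holomorphic in $\tau$.
\end{itemize}
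\end{lemma}

\begin{proof}
Let $\ord$ denote the lowest exponent of $\tau$ whose coefficient is not identically zero, and let primes denote $\partial_\tau$. We have
\begin{equation}\label{eq:var}
\Xi'=Df(x)\,\Xi,\qquad \frac{J'}{J}=\tr Df(x),\qquad Df(x)v=Lv+\sum_{e\in\Sat}\frac{a_e}{p_e^2}\,v_eb_e .
\end{equation}
Let $\nu$ be the largest of $0$ and the numbers $\ord p_e$. If $\ord x<0$, then $\ord x'=\ord x-1$ is smaller than $\ord(c+Lx)$, so~\eqref{eq:polar} gives $\ord x-1\geq-\nu$. Hence
\begin{equation}\label{eq:ordx}
\ord x\geq\min(0,1-\nu).
\end{equation}
If $\nu=0$, then $x(0,s)$ is finite and, for general $s$, lies on no $H_e$. So $x$ is the usual holomorphic solution. By~\eqref{eq:var}, $\ord J=0$, and (R) holds.

Assume from now on that $\nu>0$. Let $S$ be the set of saturable flows with $\ord p_e=\nu$. By (N1), these flows have distinct donors. For $e\in S$, write $a_e/p_e=\psi_e\tau^{-\nu}+\cdots$. Write $e'\prec e$ if $e'\in S$ ends at the donor of $e$. By~\eqref{eq:ordx}, we have $\ord(c+Lx)>-\nu$. So the equation for the donor of $e$ reads
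\begin{equation}\label{eq:balance}
\frac{\nu a_e}{\psi_e}\,\tau^{\nu-1}+\cdots\ =\ p_e'\ =\ \Big(\psi_e-\sum_{e'\prec e}\psi_{e'}\Big)\tau^{-\nu}+\cdots .
\end{equation}

\emph{Step 1: $\nu=1/2$.} Suppose that $\nu>1/2$. Then the expression in parentheses vanishes. So each of the $|S|$ donors receives a flow from $S$. It follows that $S$ is a union of disjoint directed cycles, and that $\psi_e$ has a common value $\psi\neq0$ on each cycle. Now $Df(x)=\tau^{-2\nu}M+\cdots$, where $Mv=\sum_{e\in S}(\psi_e^2/a_e)v_eb_e$. The matrix $M$ is block diagonal, and the block of a cycle has trace $-\psi^2\sum1/a_e\neq0$. Since $M$ maps into $X_0$, it is not nilpotent on $X_0$.

As $2\nu>1$, repeated differentiation of~\eqref{eq:var} gives $\Xi^{(m)}\Xi^{-1}=\tau^{-2\nu m}M^m+\cdots$ on $X_0$. However, the order of the left side is at least $-m+\ord\Xi+\ord\Xi^{-1}$. This is a contradiction for large $m$.

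So $\nu\le1/2$. Then $\ord x\geq0$ and $\ord x'\geq-1/2$, and hence $x=x(0,s)+O(\tau^{1/2})$. Since $\nu>0$, this forces $\nu=1/2$.

\emph{Step 2: the $\psi_e$ are real.} Equation~\eqref{eq:balance} now gives $\psi_e-a_e/(2\psi_e)=\sum_{e'\prec e}\psi_{e'}$. Taking imaginary parts at a general $s$, we obtain
\[
\Big(1+\frac{a_e}{2|\psi_e|^2}\Big)\,|\operatorname{Im}\psi_e|\ \le\ \sum_{e'\prec e}|\operatorname{Im}\psi_{e'}| .
\]
Sum over $e\in S$. Each $e'$ occurs at most once on the right, so all the imaginary parts vanish.

\emph{Step 3: $S$ has one element.} By~\eqref{eq:var} and Step 2,
\[
\ord J=-\sum_{e\in S}\psi_e^2/a_e<0 .
\]
The first column of $\Xi$ has order at least $-1/2$. The other columns are $\partial_sx(0,s)+O(\tau^{1/2})$. If $\partial_sx(0,s)$ had rank less than $d-1$ for all $s$, we would get $\ord J\geq0$. Therefore $s\mapsto x(0,s)$ is an immersion at general $s$. Its image lies in $H_e$ for each $e\in S$, so $S$ consists of one flow $e$, and the image contains an open subset of $H_e$.

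In the coordinates of Lemma~\ref{lem:visible}, the solution has $\rho=\pm\tau^{1/2}$, and its other coordinates do not depend on $\tau$. That lemma now gives (B).
\end{proof}

\subsection{Affine equivalence}\label{sec:affine}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
\emph{Step 1: an algebraic correspondence.} The two outputs are analytic, so they agree for all $t\geq0$. By Proposition~\ref{prop:dense}, evaluation along $x(t)$ embeds the function field $\CC(X)$ in the field of meromorphic functions of $t$. This embedding takes $\delta$ to $d/dt$. By~\eqref{eq:observable}, the functions $y,y',\dots,y^{(d-1)}$ are algebraically independent. In particular, $y\not\equiv0$.

By Lemma~\ref{lem:converge}, each of the two models is open exactly when $y(t)\to0$. So they are both open or both closed, and $\wt d\le d$. The field $\CC(\wt x(t))$ contains all derivatives of $y$. Hence $\wt d=d$, $\wt n=n$, and the second trajectory is Zariski dense in $\wt X$. Moreover, both $x(t)$ and $\wt x(t)$ are algebraic over $\CC(y,\dots,y^{(d-1)})$.

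Let $Z\subset X\times\wt X$ be the Zariski closure of the joint trajectory. It is irreducible of dimension $d$, it projects dominantly to both factors, and $(f,\wt f)$ is tangent to it. Over the complement of some hypersurface $\mathcal D\subset X$, it is a connected finite covering. Each local branch $\varphi$ of this covering satisfies
\[
D\varphi\cdot f=\wt f\circ\varphi,\qquad \varphi_{\wt o}=x_o,\qquad \det D\varphi\not\equiv0 .
\]

\emph{Step 2: $\varphi$ is a polynomial map.} Let $Y$ be any irreducible hypersurface of $X$. Near a general point of $Y$, we choose coordinates $(\rho,s)$ with $Y=\{\rho=0\}$, and a function $\tau$ with $\delta\tau=1$, such that $\delta s=0$. If $Y=H_e$, we use Lemma~\ref{lem:visible} and put $\tau=\rho^2$. If $Y$ is not one of the $H_e$, then Proposition~\ref{prop:nohyp} shows that $f$ is transverse to $Y$ at a general point. In this case we use flow-box coordinates and put $\tau=\rho$.

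Each branch $\varphi$ is algebraic, so it has a convergent Puiseux expansion in $\rho$, with coefficients holomorphic in $s$. Thus Lemma~\ref{lem:puiseux} applies to $\varphi$, as a family of solutions of the second system. If $Y$ is not an $H_e$, then $\varphi_{\wt o}=x_o$ is holomorphic in $\tau$, so case (R) holds. If $Y=H_e$, then $x_o$ is not holomorphic in $\tau$ by Lemma~\ref{lem:visible}, so case (B) holds. In both cases, $\varphi$ is locally biholomorphic in $(\rho,s)$ at a general point of $Y$.

In particular, a small loop around any component of $\mathcal D$ acts trivially on the branches. Since $X$ is an affine space, the conjugates of these loops generate the fundamental group of $X\smallsetminus\mathcal D$. So there is only one branch, and it is a rational map. It has no pole along any hypersurface, so it is a polynomial map. Its Jacobian determinant vanishes on no hypersurface, so it is a nonzero constant.

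\emph{Step 3: matching the saturable flows.} Let $\wt e$ be a saturable flow of the second model. The polynomial $\wt p_{\wt e}\circ\varphi$ is nonconstant and has no critical point. Case (B) holds along each component of its zero set, so each component is some $H_e$. The polynomial is therefore a constant times a product of forms $p_e$.

Two nonparallel factors would give a critical point where they both vanish. If all factors are parallel, then the product is a polynomial in one linear form, and it has a critical point unless its degree is one. Hence $\wt p_{\wt e}\circ\varphi=\alpha_ep_e$ for a single $e$. Conversely, by (B), each $H_e$ maps into exactly one $\wt H_{\wt e}$. This gives the bijection.

\emph{Step 4: $\varphi$ is affine.} Let $\mathcal A$ be the space of affine functions $g$ on $\wt X$ for which $g\circ\varphi$ is affine. It contains the constants, $\wt x_{\wt o}$, and every $\wt p_{\wt e}$. Let $g\in\mathcal A$. By~\eqref{eq:polar}, $\wt\delta g$ is the sum of an affine function $g_1$ and a linear combination of the $1/\wt p_{\wt e}$. Likewise, $(\wt\delta g)\circ\varphi=\delta(g\circ\varphi)$ is the sum of an affine function $g_2$ and a linear combination of the $1/p_e$. So the polynomial $g_1\circ\varphi-g_2$ is a linear combination of the $1/p_e$, and it must be zero. Thus $g_1\in\mathcal A$.

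The field generated by $\mathcal A$ is therefore closed under $\wt\delta$. It contains $\wt x_{\wt o}$, so it has transcendence degree $d$. Hence $\mathcal A$ contains all affine functions, and $\varphi$ is affine. It is real, because it takes a real trajectory that spans $X$ to a real trajectory.

Finally, compare the linear parts and the polar parts in $\wt f\circ\varphi=Tf$. This gives $TL=\wt LT$ on $X_0$ and $a_eTb_e=(\wt a_{\wt e}/\alpha_e)\,b_{\wt e}$. Apply the differential of $\wt p_{\wt e}$ to the second equation. It takes the value $-\alpha_e$ on $Tb_e$ and $-1$ on $b_{\wt e}$. So $\wt a_{\wt e}=\alpha_e^2a_e$, and~\eqref{eq:match} follows.
\end{proof}

For open models, both trajectories tend to $0$. So $\varphi=T$ is linear, and~\eqref{eq:match} gives
\begin{equation}\label{eq:open}
\alpha_e=\wt K_{\wt e}/K_e>0,\qquad \wt k_{\wt e}=k_e\qquad(e\in\Sat).
\end{equation}

\subsection{Identifiability of models with many saturable flows}\label{sec:full}

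\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Every compartment $j$ is the donor of a saturable flow. So, by~\eqref{eq:match}, some coordinate of $\varphi$ equals $\alpha_jx_j+\beta_j$, with $\alpha_j\neq0$. On $X$ and on $\wt X$, no coordinate is an affine function of another. Hence this matching of compartments is a bijection, and we relabel so that $\varphi_j=\alpha_jx_j+\beta_j$. The equality of outputs gives $\wt o=o$, $\alpha_o=1$, and $\beta_o=0$.

For a saturable flow $e=(j\to h)$, the flow $\wt e$ has donor $j$, and $Tb_e=\alpha_jb_{\wt e}$. Therefore $\wt e=e$, and $\alpha_h=\alpha_j$ if $e$ is an edge.

Suppose that the model is open. Then (b) holds, $\beta=0$, and all $\alpha_j$ are positive. The column sums of $\wt L=TLT^{-1}$ are nonpositive. Since the first model has no linear leak, this means that
\[
\sum_{j\to h\text{ linear}}k_{hj}(\alpha_h-\alpha_j)\le0\qquad\text{for all }j .
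\]
If $\alpha_j$ is minimal, then $\alpha_h=\alpha_j$ for every edge $j\to h$, linear or saturable. By strong connectivity, $T=I$. Equations~\eqref{eq:match} and~\eqref{eq:open} now show that the systems coincide.

Suppose that the model is closed, so that (a) holds. All edges are saturable, so every $\alpha_j$ equals $1$. Hence $\wt a_e=a_e$ and $\wt K_e=K_e-\beta_e$. Since $L=0$, the matrix $\wt L$ vanishes on $X_0$, so all of its columns are equal. Its diagonal entries are nonpositive and its other entries are nonnegative, so $\wt L=0$. Now $\wt f\circ\varphi=f$ gives
\[
0=\wt c-c=\sum_e\frac{a_e}{K_e\wt K_e}\,\beta_e\,b_e .
\]
Thus $\beta$ lies in the kernel of a closed, strongly connected compartmental matrix with positive rates. By the Perron--Frobenius theorem, this kernel is spanned by a positive vector. Since $\beta_o=0$, we get $\beta=0$, and the systems coincide.
\end{proof}

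\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
The state $D\eps_i$ is not an equilibrium. By Remark~\ref{rem:ae} and Theorem~\ref{thm:main}(2), for almost every $\theta$, each nondegenerate vector with the same output curve arises from $\theta$ by a relabeling. The relabeling preserves $D\eps_i$, so it is an automorphism.

It remains to exclude degenerate vectors. Let $\Theta$ be the space of positive parameter vectors, and let $\Theta_0$ be a proper algebraic subset that contains the degenerate ones (Remark~\ref{rem:nondeg}). The derivatives $y^{(m)}(0)$ are polynomials in $\theta$ and $1/\Pi(x(0))$. By Hilbert's basis theorem, finitely many of them form a map $C$ on $\Theta$ whose fibers are the sets of vectors with a given output curve.

Almost every $\theta$ lies outside $\Theta_0$, and so is isolated in its fiber by the previous paragraph. By the constant rank theorem, $C$ is an immersion almost everywhere. The semialgebraic set $C(\Theta_0)$ has dimension less than $\dim\Theta$, so $C^{-1}(C(\Theta_0))$ has measure zero. This proves the first claim. The other claims follow because almost every $\theta$ has distinct coordinates.
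\end{proof}

\subsection{Identifiability of open models}\label{sec:ports}

For open models with any nonempty set of saturable flows, we can say exactly what one curve reveals. The {\bf augmented linear system} has matrix $A$. Its input vectors are $x(0)$ and the $V_eb_e$, and its outputs are $x_o$ and the $x_e/K_e$, for $e\in\Sat$.

\begin{proposition}\label{prop:ports}
Consider two open systems, each with $n\geq2$ compartments. Assume that the first is generic, has a saturable flow, and has $x(0)\neq0$, and that the second is nondegenerate. They have the same output curve if and only if their augmented linear systems have the same transfer matrix, for some bijection $e\mapsto\wt e$ of saturable flows. In that case:
\begin{enumerate}
\item $\wt k_{\wt e}=k_e$ for every saturable flow $e$;
\item if $x(0)=D\eps_i$ and $\wt x(0)=D\eps_{\wt\imath}$, then the two nonlinear systems, started empty, give the same output for every nonnegative inflow $u(t)$ into compartments $i$ and $\wt\imath$.
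\end{enumerate}
\end{proposition}

\begin{proof}
The first augmented system is controllable and observable, because $A$ has no proper nonzero invariant subspace defined over $\Q(k)$. Minimal realizations are unique up to similarity~\cite{Kal}. So the transfer matrices agree exactly when some invertible matrix $T$ satisfies
\[
TA=\wt AT,\quad Tx(0)=\wt x(0),\quad (Tx)_{\wt o}=x_o,\quad V_eTb_e=\wt V_{\wt e}\,b_{\wt e},\quad \frac{(Tx)_{\wt e}}{\wt K_{\wt e}}=\frac{x_e}{K_e}.
\]
If the curves agree, these equations follow from Theorem~\ref{thm:main}(1) and~\eqref{eq:open}, as does claim (1). Conversely, they imply $\wt f(Tx)=Tf(x)$, because
\[
f(x)=Ax-\sum_{e\in\Sat}\frac{(x_e/K_e)^2}{1+x_e/K_e}\,V_eb_e .
\]
Hence the curves agree. In claim (2), we have $T\eps_i=\eps_{\wt\imath}$, so $T$ also takes solutions of $x'=f(x)+u\eps_i$ to solutions of $\wt x'=\wt f(\wt x)+u\eps_{\wt\imath}$.
\end{proof}

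\subsection{Identifiability of mammillary models}\label{sec:mam}

Following~\cite{CMSTW}, let $\mathcal M_n(i,o)$ denote the closed model on the bidirected star with center $1$, input $i$, and output $o$. Up to symmetry, $(i,o)$ is one of $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$, and $(2,3)$.

\begin{proposition}\label{prop:mam}
Let $n\geq3$, and let $(i,o)$ be one of these five pairs. In $\mathcal M_n(i,o)$, let the edge $2\to1$ be saturable and all other edges be linear. For almost every $\theta$, the positive parameter vectors with the same output curve as $\theta$ are exactly those obtained by permuting the compartments in $\{3,\dots,n\}\smallsetminus\{o\}$.
\end{proposition}

\begin{proof}
Every positive parameter vector is nondegenerate, by Remark~\ref{rem:nondeg}. Apply Theorem~\ref{thm:main}(1), and put $b:=\eps_1-\eps_2$. By~\eqref{eq:match}, we have $Tb=\alpha b$, and $(Tv)_2=\alpha v_2$ for all $v\in X_0$. The second coordinate of $TLv=\wt LTv$ reads $\alpha k_{21}v_1=\wt k_{21}(Tv)_1$. Taking $v=b$ gives $\wt k_{21}=k_{21}$, and so $(Tv)_1=\alpha v_1$.

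In the coordinates $(v_1;v_3,\dots,v_n)$ on $X_0$, the map $T$ is therefore block diagonal, with blocks $\alpha$ and $T'$. Applying $TL=\wt LT$ to vectors with $v_1=0$, we see that $T'$ conjugates $\operatorname{diag}(k_{13},\dots,k_{1n})$ to $\operatorname{diag}(\wt k_{13},\dots,\wt k_{1n})$. The $k_{1j}$ are distinct, so $T'$ has one nonzero entry in each row and column. Since $\sum_{j\geq3}(Tv)_j=\alpha\sum_{j\geq3}v_j$, these entries all equal $\alpha$.

Thus $\varphi_{\sigma(j)}=\alpha x_j+\beta_j$, for a permutation $\sigma$ that fixes $1$ and $2$. The equality of outputs gives $\sigma(o)=o$ and $\alpha=1$. Both initial states equal $D\eps_i$, with $i\in\{1,2\}$, so $\beta=0$. Now~\eqref{eq:match} shows that the saturable edge has the same parameters in both systems. The conjugation above gives $\wt k_{1\sigma(j)}=k_{1j}$, and $TLb=\wt Lb$ gives $\wt k_{\sigma(j)1}=k_{j1}$.
\end{proof}

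\section{Discussion}\label{sec:discussion}

For strongly connected models with $d\geq2$ that satisfy (a) or (b), the symmetry obstruction of~\cite{CMSTW} is the only obstruction to generic global identifiability. The number of leaks, the number of edges, and the distance from input to output all limit the identifiability of linear models~\cite{BGMSS}, but they impose no limit here. For open models with fewer saturable flows, Proposition~\ref{prop:ports} leads back to linear systems with several inputs and outputs. Graph criteria for such systems, allowing for unknown gains, would therefore also apply to nonlinear models.

Our results need at least one saturable flow. They say nothing about purely linear models, and in particular they do not address the conjecture of~\cite{CMSTW} on the linear model $\mathcal M_n(2,3)$. They also assume exact data. When concentrations stay far below the constants $K_e$, the system is close to a linear one, and we expect the linear ambiguities to return as poor conditioning. It would be useful to know how large a dose is needed to resolve them at a given noise level.

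Two extensions would need new arguments. A model with an absorption compartment is not strongly connected. The states in which that compartment is empty form an invariant hyperplane, so Proposition~\ref{prop:nohyp} fails. For Hill rate laws, the poles are in general not real, so the positivity argument in Lemma~\ref{lem:puiseux} does not apply. We do not know whether one curve determines the network in these settings.

\end{document}
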